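# Learning Functions of Several Concepts from Multiple-Instance Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple-instance learning with a constant number $k$ of hidden concepts. Each concept reports whether some instance in a bag satisfies it, and the label is a Boolean function $g$ of the reports. Instances are drawn independently from an arbitrary distribution. Suppose that $g$ cannot simulate a two-input OR or NOR, as is the case for AND and parity. We show that every class learnable from statistical queries is then learnable in polynomial time from bags of $2^k$ consecutive sizes. If one-way functions exist, no other $g$ has this property. In particular, an intersection of $k$ halfspaces is learnable in polynomial time from bags of sizes $1,\ldots,2^k$, where a bag is positive if it meets every halfspace. From single examples, no polynomial-time algorithm is known even for $k=2$. One bag size $r$ suffices for the AND of two concepts when $r\ge3$, and for any function of $k$ axis-parallel rectangles.

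**Keywords:** Multiple-instance examples, statistical queries, intersections of halfspaces, max pooling

## 1. Introduction and Definitions

In the multiple-instance setting of Dietterich et al. (1997), an example is a bag of instances with one label, which says whether some instance satisfies a hidden concept. Often one concept is not enough. A picture shows a beach if some region of it is sand and some region is water, and the learner is not told which regions these are, or which ingredient a negative picture lacks. Weidmann et al. (2003) call this the *presence-based* model, and Scott et al. (2005) allow more general rules for combining the ingredients.

Formally, for a concept $c$ over $X$, let $c_{multi}(x_1,\ldots,x_r)=c(x_1)\vee\cdots\vee c(x_r)$. For a class $C$ and a function $g:\{0,1\}^k\to\{0,1\}$, let $g\circ C_{multi}$ be the class of all functions

$$F(\vec x)=g\big(c_{1,multi}(\vec x),\ldots,c_{k,multi}(\vec x)\big),\qquad c_1,\ldots,c_k\in C.$$

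When $C$ is the class of halfspaces, $F$ is a two-layer network with $k$ threshold filters, global max pooling, and output gate $g$.

**Definition 1.** An algorithm *learns $g\circ C_{multi}$ from $R$ consecutive sizes* if the following holds for every $r\ge1$, every distribution $D$ over $X$, and every target $F$. The algorithm may draw labeled bags from $D^m$ for $m=r,\ldots,r+R-1$. It runs in time polynomial in $r$, $1/\epsilon$, and the sizes of instances and concepts. With probability at least $2/3$, its hypothesis has error at most $\epsilon$ over each of these $D^m$.

Throughout, $k$ is a constant. The degrees of our polynomials grow rapidly with $k$, and we do not try to optimize them.

Previous polynomial-time algorithms in this model concern one concept and one size. Long and Tan (1996) and Auer et al. (1997) treat axis-parallel rectangles. Blum and Kalai (1998) give a general reduction: one instance of a bag, with the bag's label, is an example with one-sided noise. Hence every class learnable from statistical queries is learnable from bags. Sabato and Tishby (2012) allow dependent instances, given a learner that tolerates adversarial one-sided errors. Wang et al. (2023) give sample bounds for general ways of combining hidden labels. Related algorithms for convolutional networks treat one filter (Goel et al., 2018) or Gaussian inputs (Zhong et al., 2017).

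With several concepts, the case $r=R=1$ appears to stand in the way of any general reduction. For halfspaces it is the ordinary problem of learning a function of $k$ halfspaces in dimension $d$. The best known running times are $2^{\tilde O(\sqrt d)}$ (Alman et al., 2026) and, for an intersection of two, $2^{O(\sqrt d)}$ (Lu, 2026).

In this paper we show that larger bags remove this obstacle. Their labels depend on how different instances complement one another, and this lets us take the $k$ concepts apart and learn them one at a time. For any class learnable from statistical queries, we learn the AND of two concepts from any one size $r\ge3$ (Theorem 1). Our main result handles every $g$ that cannot simulate a two-input OR or NOR, using $2^k$ consecutive sizes (Theorem 2). For rectangles we handle every $g$ with any one size (Theorem 3).

If one-way functions exist, the condition on $g$ is necessary, and there is a class whose ANDs are hard to learn from single examples but easy to learn from bags of three (Theorem 4 and Corollary 2). So multiple-instance examples, introduced as a weak form of supervision, can be computationally more useful than ordinary ones. Our results do not solve the ordinary problem for intersections of halfspaces, because the label of a bag is not determined by the labels its instances would receive alone.

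## 2. A simple reduction for two concepts

A statistical query (Kearns, 1993) specifies $\chi:X\times\{0,1\}\to\{0,1\}$ and a tolerance $\tau$. The answer is within $\tau$ of $P_\chi=E_{x\sim D}[\chi(x,c(x))]$. We call $C$ *SQ-learnable* if a polynomial-time algorithm learns it over every $D$, with probability at least $3/4$, from unlabeled instances and queries of inverse-polynomial tolerance. We identify sets with their indicator functions. If $A=\{x:c(x)=0\}$, then, as in (Blum and Kalai, 1998),

$$P_\chi=E[\chi(x,1)]+E[\chi(x,0)A(x)]-E[\chi(x,1)A(x)].\tag{1}$$

So we can answer queries about $c$ once we can estimate averages over its negative region.

**THEOREM 1** *If $C$ is SQ-learnable, then $\mathrm{AND}_2\circ C_{multi}$ is learnable in polynomial time from bags of any one size $r\ge3$. The SQ algorithm need only work for the given distribution $D$.*

We begin with two lemmas that all of our algorithms use. The *type* of an instance $x$ is $(c_1(x),\ldots,c_k(x))$. Call a learning problem *$\delta$-regular* if every type has probability either $0$ or at least $\delta$. In a regular problem we delete the types of probability $0$ from $X$.

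**LEMMA 1** *To learn from a given range of sizes, it suffices to have an algorithm of the following kind. It is given $\delta$, and its running time is also polynomial in $1/\delta$. On $\delta$-regular problems, with probability bounded below by a positive constant, it outputs a list containing a hypothesis with error at most $\epsilon/2$ at every size in the range.*

**Proof:** By repetition, make the success probability $15/16$. Let $M(\delta)$ be a polynomial bound on the running time that is also at least $1/\delta$ and $(r+R)/\epsilon$. Put $\delta_0=2^{-k}$ and $\delta_{i+1}=2^{-k}/(16M(\delta_i))$. We run the algorithm with each of $\delta_0,\ldots,\delta_{2^k}$. This takes polynomial time because $k$ is constant.

There are only $2^k$ types, so for some $i\le 2^k$ no type has probability in $[\delta_{i+1},\delta_i)$. Let $D'$ be $D$ conditioned on the types of probability at least $\delta_i$. The problem over $D'$ is $\delta_i$-regular, and the discarded types have total probability $\zeta\le1/(16M(\delta_i))$. Thus the $i$th run can be coupled with a run over $D'$, except with probability $1/16$. Passing from $D'$ to $D$ changes the error of a hypothesis by at most $(r+R)\zeta\le\epsilon/16$. Finally, we test all listed hypotheses on fresh bags and keep the one whose largest observed error over the sizes is least. ■

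Suppose the algorithm in Lemma 1 runs the SQ algorithm only over the instance distribution. Then a guarantee for $D$ alone is enough. Indeed, halve the tolerance and the error parameter, and enlarge $M$ so that $\zeta$ is below the halved tolerance. Answers that are valid for $D'$ are then valid for $D$, the coupling covers the unlabeled instances, and error over $D'$ is at most twice error over $D$.

The second lemma extracts one component from a signed mixture. Cancelling the other components with a polynomial is familiar from moment methods for grouped samples (Rabani et al., 2014). Here we do not know in advance which functions tell the components apart, and we let the SQ algorithm find them. Revising the simulation only at a few informative queries is an idea also used by Hardt and Rothblum (2010) and Feldman (2017).

**LEMMA 2** *Fix $L$. Let each of $\ell_1,\ldots,\ell_L$ assign a number in $[0,1]$ to every $f:X\to\{0,1\}$, and let $\nu_1,\ldots,\nu_L$ be reals with $\sum_s|\nu_s|\le1$. These are unknown, but suppose that for $1\le m\le L$ we can estimate*

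$$\Lambda(f_1,\ldots,f_m)=\sum_{s=1}^L\nu_s\,\ell_s(f_1)\cdots\ell_s(f_m)$$

*to any inverse-polynomial accuracy. We are given a list $\Phi$ of functions and $\Delta,\kappa,\tau\in(0,1)$. Fix an index $a$, and call $s$* close *to $a$ if $|\ell_s(\phi)-\ell_a(\phi)|<\Delta$ for all $\phi\in\Phi$. Assume that $\nu(G)=\sum_{s\in G}\nu_s$ satisfies*

$$|\nu(G)|\ge\kappa\quad\text{for every set $G$ of close indices with } a\in G.\tag{2}$$

*Then, given an algorithm that makes $Q$ adaptive queries, we can perform $\mathrm{poly}(Q,|\Phi|,1/\Delta,1/\kappa,1/\tau)$ runs of it so that, in one of them, every query $f$ is answered within $\tau$ of $\ell_a(f)$.*

**Proof:** Let $\rho=\min(\Delta,\kappa\tau/4)$, $\beta=\kappa\tau/(8L)$, and $B=\kappa^{-1}(\rho\beta^L)^{-L}$. A *rule* consists of functions $f_1,\ldots,f_m$, with $0\le m<L$, and coefficients $\alpha_I\in[-B,B]$ for $I\subseteq\{1,\ldots,m\}$. The coefficients are multiples of $\tau/2^{L+2}$. The rule answers a query $f$ by

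$$\sum_I\alpha_I\,\Lambda\big(f,(f_i)_{i\in I}\big),$$

with each $\Lambda$ estimated to within $\tau/(2^{L+2}B)$.

Before answering a query, a run may adopt a new rule whose functions come from $\Phi$ or from the queries so far, including the current one. We branch over all ways of doing this that use at most $L$ rules. There are polynomially many. We now exhibit a good branch.

For the analysis, maintain a set $G$ containing $a$, initially all indices, and a product $\pi(s)$, initially empty. To *inspect* a function $f$, consider the distances $d_s=|\ell_s(f)-\ell_a(f)|$ for $s\in G$. If all are below $\rho$, do nothing. Otherwise, choose $i\in\{0,\ldots,L-1\}$ such that no $d_s$ lies in $[\rho\beta^{i+1},\rho\beta^i)$. This is possible because $d_a=0$. Remove from $G$ every $u$ with $d_u\ge\rho\beta^i$, and for each such $u$ multiply $\pi(s)$ by the factor

$$\frac{\ell_s(f)-\ell_u(f)}{\ell_a(f)-\ell_u(f)}.$$

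This factor is $0$ at $s=u$. It is within $\beta$ of $1$ at every remaining $s$, and its denominator has magnitude at least $\rho\beta^L$. At most $L-1$ factors are ever created. So $\pi$ always vanishes outside $G$, and $|\pi(s)-1|\le(1+\beta)^L-1\le\kappa\tau/4$ on $G$.

Inspect the members of $\Phi$ first. From then on, all members of $G$ are close to $a$, so $|\nu(G)|\ge\kappa$. Next inspect each query $f$ as it arrives. Afterwards $d_s<\rho$ on $G$, and hence

$$\left|\frac{\sum_s\nu_s\pi(s)\ell_s(f)}{\nu(G)}-\ell_a(f)\right|\le\frac1\kappa\sum_{s\in G}|\nu_s|\,\big|\pi(s)\ell_s(f)-\ell_a(f)\big|\le\frac{\kappa\tau/4+\rho}{\kappa}\le\frac\tau2 .$$

Expanding $\pi$ writes the fraction on the left in the form of a rule, with real coefficients of magnitude at most $B$. Rounding these toward zero costs at most $\tau/4$, and estimating the $\Lambda$'s costs another $\tau/4$. The rule changes only when $G$ shrinks, so at most $L$ rules are used. ■

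The choices on the good branch depend on the simulated algorithm only through its queries. A randomized SQ algorithm therefore keeps its success probability on that branch. We cut off all runs, queries and hypotheses at the algorithm's time bound. All estimates use fresh samples, large enough that they are simultaneously accurate with high probability.

For $A\subseteq X$, let $[A]$ be the function that is $1$ on a bag exactly when all of its instances lie in $A$.

**Proof (of Theorem 1):** By Lemma 1 we may assume $\delta$-regularity. Let $A_j=\{c_j=0\}$ for $j=1,2$, let $A_3=A_1\cap A_2$, and put $p_s=D(A_s)$ and $q_s=p_s^r$. Then

$$1-F=[A_1]+[A_2]-[A_3].$$

If one of $A_1,A_2$ contains the other, two terms cancel, and we keep only the term of the larger set. Otherwise $p_3\le p_j-\delta$, and so $q_3\le(1-\delta)q_j$, for $j=1,2$. In both cases we drop any term whose set is empty.

Let $\ell_s(f)=E[f\mid A_s]$. For $m\le3\le r$, independence gives

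$$E\big[(1-F(\vec x))f_1(x_1)\cdots f_m(x_m)\big]=\sum_s\pm\, q_s\,\ell_s(f_1)\cdots\ell_s(f_m),$$

where the sum is over the remaining terms, with their signs. So we can estimate $\Lambda$ with $\nu_s=\pm q_s/3$.

Suppose term $j\in\{1,2\}$ remains and $q_j\ge\epsilon/8$. Every $G$ containing $j$ has $\nu(G)\ge\delta q_j/3\ge\delta\epsilon/24$. Thus Lemma 2 applies with $a=j$ and $\Phi$ empty. We try all values of $p_j$ on a fine grid and answer queries by (1), using $E[fA_j]=p_j\ell_j(f)$. With constant probability, this gives a list containing some $h_j$ with error at most $\epsilon/(8r)$ for $c_j$. For any other $j\in\{1,2\}$, take $h_j\equiv1$. Then $h_{1,multi}\wedge h_{2,multi}$ has error at most $\epsilon/4$, and we output all pairs of candidates. ■

## 3. A more general reduction

With more concepts, positive and negative terms can cancel, and (2) can fail. We prevent this by using several bag sizes and by treating the terms in the right order.

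**Definition 2.** A function $g:\{0,1\}^k\to\{0,1\}$ is *OR-free* if neither $y\vee z$ nor its negation can be obtained by substituting one of $0,1,y,z$ for each input of $g$. Equivalently, for all $u,v\in\{0,1\}^k$,

$$g(u)=g(v)=g(u\vee v)\quad\Longrightarrow\quad g(u\wedge v)=g(u).$$

AND is OR-free. So is parity, because Hamming weights satisfy $|u\wedge v|=|u|+|v|-|u\vee v|$.

**THEOREM 2** *If $g$ is OR-free and $C$ is SQ-learnable, then $g\circ C_{multi}$ is learnable from $2^k$ consecutive sizes. When $g$ is AND, the SQ algorithm need only work for the given $D$. The conclusion holds for every $g$ if unions of at most $k$ concepts from $C$ are SQ-learnable.*

Halfspaces over rational instances are SQ-learnable, in time polynomial in the dimension, the bit length and $1/\epsilon$ (Blum et al., 1998). We therefore get the following.

**COROLLARY 1** *For fixed $k$, the AND and the parity of $k$ multiple-instance halfspaces are learnable from $2^k$ consecutive sizes, over every distribution on rational instances of a given bit length. In particular, from bags of sizes $1,\ldots,2^k$, labeled by whether they meet all $k$ halfspaces, one can learn the intersection of the halfspaces over $D$ in polynomial time.*

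The proof uses OR-freeness in the following form.

**LEMMA 3** *If $g$ is OR-free and has the same value $\sigma$ on the join of every nonempty subfamily of $u_1,\ldots,u_h$, then $g(u_1\wedge\cdots\wedge u_h)=\sigma$.*

**Proof:** We use induction on $h$, the case $h=1$ being trivial. Let $w$ be the join of any subfamily of $u_3,\ldots,u_h$, possibly empty. Then $g$ equals $\sigma$ on $u_1\vee w$, on $u_2\vee w$, and on their join. So it equals $\sigma$ on their meet, which is $(u_1\wedge u_2)\vee w$. Hence the hypothesis holds for the shorter family $u_1\wedge u_2,u_3,\ldots,u_h$. ■

**Proof (of Theorem 2):** Assume $\delta$-regularity. Write $g(z)$ as a multilinear polynomial in the variables $1-z_j$. Its coefficients are integers of total magnitude at most $3^k$. On a bag, the monomial indexed by $S$ becomes $[A]$, where $A=\{x:c_j(x)=0\text{ for all }j\in S\}$. Merge equal sets, and discard empty sets and zero coefficients. We obtain

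$$F=\sum_{s=1}^L\mu_s[A_s],\qquad L\le2^k,\qquad \sum_s|\mu_s|\le3^k.\tag{3}$$

Here the $\mu_s$ are nonzero integers, and the $A_s$ are distinct nonempty unions of types. The identity holds for nonempty bags of *every* size. Order the sets so that $p_s=D(A_s)$ is nonincreasing. Call $A_s$ *heavy* if $p_s^r\ge\epsilon/2^{k+2}$.

Let $\ell_s(f)=E[fA_s]$. Over bags of size $r-1+m$,

$$E\big[F(\vec x)f_1(x_1)\cdots f_m(x_m)\big]=\sum_s\mu_sp_s^{r-1}\,\ell_s(f_1)\cdots\ell_s(f_m).$$

These sizes are available for $1\le m\le L$. So we can estimate $\Lambda$ with $\nu_s=\mu_sp_s^{r-1}/3^k$.

We approximate the heavy sets in order. Stage $s$ finds $H_s$ with $D(H_s\triangle A_s)\le\epsilon_s$, where

$$\epsilon_{2^k}=\min\Big(\frac\delta4,\ \frac{\epsilon}{2^{k+2}(r+2^k)}\Big),\qquad \epsilon_{s-1}=\frac{\delta\,\epsilon_s}{2^{k+5}Q_s}.$$

Here $Q_s$ bounds the running time and inverse tolerance of the SQ algorithm for error $\epsilon_s/2$. Every $\epsilon_s$ is inverse polynomial. The number $L$, the $\mu_s$, the number of heavy sets, and the inclusions and cases below have only constantly many possibilities, and we try them all. We also continue from every candidate that a stage produces. So suppose that $H_1,\ldots,H_{s-1}$ are accurate and that $A_s$ is heavy.

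*Step 1: close terms do not cancel.* Let $\Phi=\{1,1-H_1,\ldots,1-H_{s-1}\}$ and $\Delta=\delta/2$. Let $u$ be close to $s$. The constant function gives $|p_u-p_s|<\delta/2$. For $i<s$, the number $\ell_u(1-H_i)$ is within $\delta/4$ of $D(A_u\setminus A_i)$, which is either $0$ or at least $\delta$. The same holds with $s$ in place of $u$. Therefore

$$A_u\subseteq A_i\iff A_s\subseteq A_i\qquad\text{for all } i<s.\tag{4}$$

If $u<s$, then (4) with $i=u$ gives $A_s\subsetneq A_u$, and so $p_u\ge p_s+\delta$, a contradiction. Thus $u\ge s$. Any $A_i$ that strictly contains $A_u$ has $p_i\ge p_u+\delta>p_s$, and so $i<s$. By (4), the set

$$U=\{i:A_i\supsetneq A_u\}$$

is therefore the same for all $u$ close to $s$, including $s$ itself. Put $\sigma=\sum_{i\in U}\mu_i$.

Consider a bag consisting of one instance of each type in $A_u$. By (3), its label is $\mu_u+\sigma$. A label is $0$ or $1$, so $\mu_u\in\{-\sigma,1-\sigma\}$. Consecutive integers cannot have opposite signs. Hence all close terms have the same sign, and (2) holds with $\kappa=\epsilon/(2^{k+2}3^k)\le|\nu_s|$. Lemma 2 now lets us answer queries about $\ell_s$.

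*Step 2: one concept suffices to describe $A_s$.* Let $W=\bigcap_{i\in U}A_i$, with $W=X$ if $U$ is empty. We claim that either $A_s=W$, or $A_s=W\cap\{c_j=0\}$ for some $j$.

Suppose that $A_s\ne W$. Let $z$ be the join of the types in $A_s$, so that $g(z)=\mu_s+\sigma\ne\sigma$. Let $t_1,\ldots,t_h$ be the types in $W\setminus A_s$. A bag whose types are those of $A_s$ together with a nonempty subfamily of the $t$'s lies inside $A_i$ exactly when $i\in U$. So its label is $\sigma$. Lemma 3, applied to $z\vee t_1,\ldots,z\vee t_h$, gives

$$g\big(z\vee(t_1\wedge\cdots\wedge t_h)\big)=\sigma\ne g(z).$$

Thus some coordinate $j$ is $0$ in $z$ and $1$ in all of $t_1,\ldots,t_h$. This proves the claim.

*Step 3: learning $A_s$.* Let $\hat W=\bigcap_{i\in U}H_i$. Then

$$D(\hat W\triangle W)\le2^k\epsilon_{s-1}=\frac{\delta\epsilon_s}{32Q_s}.$$

If $A_s=W$, take $H_s=\hat W$. Otherwise, run the SQ algorithm for $c_j$ over $D$ conditioned on $W$, with error parameter $\epsilon_s/2$. By (1), the value of a query is

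$$\frac{E[\chi(x,1)W(x)]+\ell_s(\chi(\cdot,0))-\ell_s(\chi(\cdot,1))}{D(W)}.$$

Since $D(W)\ge\delta$, estimating these four quantities to within $\delta/(8Q_s)$ gives the value to within $1/Q_s$. Lemma 2 supplies two of them. We estimate the other two by sampling, with $\hat W$ in place of $W$.

We draw unlabeled instances from $D$ conditioned on $\hat W$. Each draw is within total variation distance $1/(32Q_s)$ of a correct one. So with probability at least $1/2$, one of our runs returns an $h$ with error at most $\epsilon_s/2$ over $W$. Then $H_s=\hat W\cap\{h=0\}$ has error at most $\epsilon_s$.

With probability at least $2^{-2^k}$, every stage succeeds. Our hypothesis predicts $1$ when $\sum_{s\text{ heavy}}\mu_s[H_s]\ge1$. At each available size, a heavy term is wrong with probability at most $(r+2^k)\epsilon_s\le\epsilon/2^{k+2}$. Any other term is nonzero with probability at most $\epsilon/2^{k+2}$. The total error is at most $\epsilon/4$, and Lemma 1 completes the proof of the first statement.

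Now let $g$ be AND. Then $F=0$ exactly when the bag lies in one of the maximal sets among the $\{c_j=0\}$. Unless $F$ is constant, inclusion–exclusion shows that each of these maximal sets appears in (3). It also shows that every other $A_s$ is $X$ or an intersection of several of them. So either $A_s=W$ or $W=X$, and the SQ algorithm is run only over $D$.

Finally, for any $g$, each $A_s$ is $X$ or the negative region of a union of at most $k$ concepts. If such unions are SQ-learnable, we skip Step 2 and learn the union in Step 3, with $W=\hat W=X$. ■

The learner need not choose the bag sizes. They may, for example, be uniformly random in the given range. They may also be Poisson with a known mean $\lambda$, if time polynomial in $\lambda$ is allowed. In that case, up to error $\epsilon$, only polynomially many sizes $m\ge1$ matter, each of inverse-polynomial probability. If there is such a size, then $\lambda$ is at least inverse polynomial. Size $m+i$ is at least $(\lambda/(m+i))^i$ times as likely as size $m$, so we can apply Theorem 2 with $r=m$ for each size that matters.

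## 4. Axis-Parallel Rectangles

For rectangles we need neither the condition on $g$ nor more than one size.

**THEOREM 3** *Let $C$ be the class of axis-parallel rectangles in $\mathbb R^d$. For fixed $k$ and every $g:\{0,1\}^k\to\{0,1\}$, the class $g\circ C_{multi}$ is learnable from bags of any one size $r$, in time polynomial in $d$, $r$ and $1/\epsilon$.*

**Proof:** First let $r\ge2^k$. Assume $\delta$-regularity and use (3), now with $\ell_s(f)=E[f\mid A_s]$ and $\nu_s=\mu_sp_s^r/3^k$. As in Theorem 1, bags of size $r$ let us estimate $\Lambda$. We will find a list $\Phi$ for which no two distinct indices are close.

Call an intersection of at most $k$ axis-parallel halfspaces a *corner*. Each $A_s$ is a union of at most $B=(2d)^k$ corners, bounded by faces of the target rectangles. Call these its *true* corners. Put $\gamma=\delta/(2B)$. Take $u\ne s$ with $p_u\ge p_s$, so that $D(A_u\setminus A_s)\ge\delta$.

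- If $p_u-p_s\ge\gamma$, choose a true corner $\phi$ of $A_s$ with $D(\phi)\ge2\gamma$. Then $\ell_s(\phi)-\ell_u(\phi)\ge D(\phi)(1/p_s-1/p_u)\ge\gamma^2$.
- Otherwise, choose a true corner $\phi$ of $A_u$ with $D(\phi\setminus A_s)\ge2\gamma$. Since $D(\phi)\le p_u$,
$$\ell_u(\phi)-\ell_s(\phi)\ge\frac{D(\phi)}{p_u}-\frac{D(\phi)-2\gamma}{p_s}\ge\frac{2\gamma-(p_u-p_s)}{p_s}\ge\gamma^2 .$$

Let $\xi$ be the smaller of $\delta\gamma^2/4$ and $\epsilon/(2^{k+2}(B+2)r)$. Draw $O(\xi^{-1}\log(2d))$ instances. Let $\Phi$ consist of the empty set and all closed corners whose thresholds are coordinates of these instances. For each of the $2dk$ faces, the nearest sample coordinate outside it misses, with high probability, at most $\xi/k$ of the probability outside that face. So every true corner contains a member of $\Phi$ that misses at most $\xi$ of its probability.

Replacing a true corner by this member changes each $\ell_s$ by at most $\xi/\delta\le\gamma^2/4$. With $\Delta=\gamma^2/2$, each index is therefore close only to itself. Lemma 2 applies to every heavy $A_s$, with $\kappa=\epsilon/(2^{k+2}3^k)$.

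Trying all values of $p_s$ on a grid, we estimate $D(\phi\setminus A_s)=D(\phi)-p_s\ell_s(\phi)$ to within $\xi/|\Phi|$ for all $\phi\in\Phi$. Let $H_s$ be the union of those $\phi$ whose estimate is at most $\xi/|\Phi|$. Then $D(H_s\setminus A_s)\le2\xi$ and $D(A_s\setminus H_s)\le B\xi$. We form the hypothesis as in Theorem 2.

If $r<2^k$, then $F$ is a function of a constant number $K=kr$ of rectangles in $\mathbb R^{rd}$. We use the ordering idea behind learning functions of a few terms (Blum and Singh, 1990). A *test* chooses a set $S$ of these rectangles and one face of each, and accepts the points outside all the chosen faces. There are at most $T=(2d+1)^K$ tests. Give a test weight $\pm(2T)^{|S|}$, with sign given by the label of a point lying outside exactly the rectangles in $S$. The weighted sum of the tests that accept a point has the sign of its label and magnitude at least $1$.

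The total weight is polynomial in $d$. So under every distribution, some test or its negation has inverse-polynomial advantage. Exhaustive search on a sample, over intersections of at most $K$ axis-parallel halfspaces and their complements, is thus a weak learner. Boosting (Freund and Schapire, 1997) finishes the proof. ■

## 5. Limits of the reductions

We first show that the condition on $g$ in Theorem 2 cannot be weakened. The reason is that $c_{multi}\vee c'_{multi}=(c\vee c')_{multi}$, so bags do nothing to separate the two parts of a union.

**THEOREM 4** *If one-way functions exist, there is an SQ-learnable class $C$, containing the constants, whose unions of two concepts are not PAC-learnable in polynomial time.*

**COROLLARY 2** *Suppose one-way functions exist. Then $g\circ C_{multi}$ is learnable from $2^k$ consecutive sizes for every SQ-learnable $C$ if and only if $g$ is OR-free. Also, for some $C$, the class $\mathrm{AND}_2\circ C_{multi}$ is learnable from any one size $r\ge3$ but not from size $1$.*

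**Proof (of Theorem 4 and Corollary 2):** Let $f_K:\{0,1\}^n\to\{0,1\}$ be a pseudorandom function with an $n$-bit key (Goldreich et al., 1986; Håstad et al., 1999). We split it into two pieces, each of which reveals the key. Planting an encoded key in the labels is a known device; see, for example, Blanc et al. (2025).

There are codes $\mathrm{Enc}:\{0,1\}^n\to\{\pm1\}^N$, with $N=\mathrm{poly}(n)$, that can be encoded, and list-decoded from agreement $1/2+n^{-5}$, in polynomial time (Sudan et al., 2001). We may take $N$ odd and at least $n^2$. Let $m=N^2$, and choose $\Gamma:\{0,1\}^n\to\{\pm1\}^N$ from an $m$-wise independent family with polynomial-size descriptions. Call $\Gamma$ *good* if the following hold for every distribution on $t\in\{0,1\}^n$ with all probabilities at most $1/m$:

(a) $\|E[b(t)\Gamma(t)]\|\le n$ for every choice of signs $b(t)$;

(b) $E\|\Pi\Gamma(t)\|^2>n^2/4$ for every orthogonal projection $\Pi$ of rank $n^2$.

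We claim that $\Gamma$ is good with probability $1-o(1)$. By convexity it suffices to consider uniform distributions on $m$-element sets, and there are at most $2^{(n+1)m}$ choices of a set and signs. For (a), Hoeffding's inequality and a $1/2$-net of the unit sphere bound the failure probability of one choice by $5^Ne^{-mn^2/8}$.

For (b), we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). It implies that a rank-$q$ projection of a vector of independent signs has squared length below $q/2$ with probability at most $2e^{-\Omega(q)}$. Taking $q=mn^2$, a fixed set and a fixed $\Pi$ give an average of at least $n^2/2$, except with probability $2e^{-\Omega(mn^2)}$. The projections have a $1/N$-net in operator norm of size $e^{O(Nn^2\log N)}$, and passing to the net changes the average by at most $1$. Union bounds prove the claim.

An instance is a triple $(\Gamma',t,b)$ with $b\in\{\pm1\}$. For good $\Gamma$, a key $K$, and $\sigma\in\{\pm1\}$, put $w=\mathrm{Enc}(K)/\sqrt N$. Let $c_{\Gamma,K,\sigma}$ accept exactly when

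$$\Gamma'=\Gamma,\qquad f_K(t)=1,\qquad 0<\sigma b\,\langle w,\Gamma(t)\rangle\le n.$$

The class $C$ consists of these concepts and the constants.

*Unions are hard.* Choose $\Gamma$ and $K$ at random, and draw instances $(\Gamma,t,b)$ with $t$ and $b$ uniform. The inner product is nonzero because $N$ is odd. Its magnitude exceeds $n$ with probability at most $2e^{-n^2/2}$. Otherwise $c_{\Gamma,K,1}\vee c_{\Gamma,K,-1}$ equals $f_K(t)$. A learner for unions would thus predict $f_K$ at a fresh point, contradicting pseudorandomness.

*The class is SQ-learnable.* First test the constant hypotheses. Next, by querying the probability of positive instances with a given prefix, find a polynomial-size set $Y$ of positive instances that includes all those of probability at least $\epsilon/(2m)$. One more query shows either that $Y$ has error at most $\epsilon$, and we are done, or that the remaining positive instances have probability at least $\epsilon/2$.

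In the second case we can estimate expectations conditioned on those remaining instances, and we read off $\Gamma$ bit by bit. Under the conditional distribution, $b$ is determined by $t$, and every $t$ has probability at most $1/m$. Trying both values of $\sigma$, let $v=\sigma b\Gamma(t)$, $\bar v=E[v]$ and $\Sigma=E[vv^T]$. Since $0<\langle w,v\rangle\le n$, we have $w^T\Sigma w\le n\langle w,\bar v\rangle$. There are two cases.

- If $\langle w,\bar v\rangle\ge1/(100n)$, then (a) gives $\langle w,\bar v/\|\bar v\|\rangle\ge1/(100n^2)$.
- Otherwise $w^T\Sigma w\le1/100$. More than half of the squared length of $w$ then lies on eigenvectors with eigenvalue below $1/4$. By (b) there are fewer than $n^2$ of these, so one has inner product at least $1/(2n)$ with $w$ or $-w$.

The first case tolerates a small inverse-polynomial error in $\bar v$. The second applies equally to any symmetric estimate between $\Sigma$ and $\Sigma+I/50$. So we can list polynomially many unit vectors, of which one, $u$, has $\langle w,u\rangle\ge\rho=1/(200n^2)$.

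Clip the coordinates of $\sqrt N u$ to $[-2/\rho,2/\rho]$. This lowers their average product with the coordinates of $\mathrm{Enc}(K)$ by at most $\rho/2$. Comparing them with a uniformly random threshold in that interval gives a sign vector whose expected correlation with $\mathrm{Enc}(K)$ is at least $\rho^2/4$. We try all $N+1$ threshold patterns of $u$ and list-decode each. For large $n$, one list contains $K$. We then test the resulting concepts with statistical queries. This proves the theorem.

If $g$ is not OR-free, then $g\circ C_{multi}$ contains every $(c\vee c')_{multi}$, or the negation of every such function. Labeled bags for these can be assembled from labeled single examples. So a learner, run with $r=1$, would learn unions. Together with Theorem 2, this gives the first part of the corollary. For the second, apply Theorem 1 to the complements of the concepts in $C$. ■

We turn to the bag sizes. Our reductions for AND work relative to any oracle and use the SQ algorithm only over the given $D$. For reductions of this kind, Theorem 1 does not extend to $r=2$, and the number of sizes in Theorem 2 must be exponential in $k$.

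**THEOREM 5** *Let $M$ be any fixed set of $R$ bag sizes and let $k=5\lceil\log_2R\rceil+5$, or let $M=\{2\}$ and $k=2$. Relative to a random oracle, with probability $1$, there is a class $C$ that is SQ-learnable over the uniform distribution, but for which $\mathrm{AND}_k\circ C_{multi}$ is not learnable in polynomial time over that distribution from the sizes in $M$.*

**Proof:** Describe a type by the set $Z$ of concepts that it fails. For a distribution $P$ on such sets, let $p_S=\Pr[S\subseteq Z]$. We will construct a $P$ of full support and numbers $v_S$, zero for $S=\emptyset$ and nonzero for singletons, such that

$$\sum_S(-1)^{|S|}\,p_S^m\,v_S^i=0\qquad\text{for all } m\in M,\ 1\le i\le m.\tag{5}$$

These are polynomial conditions with rational coefficients, so we may take the solution to be algebraic. It can then be computed to exponential precision, and we ignore the rounding.

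Given a solution, define $\psi$ by $\sum_{Z\supseteq S}\psi(Z)=p_Sv_S$ for all $S$. For a small constant $\theta>0$, both $P\pm\theta\psi$ are distributions. An instance is $x=(y,i,b)\in\{0,1\}^n\times\{1,\ldots,n\}\times\{\pm1\}$. For a key $K\in\{\pm1\}^n$, use the oracle bits at $(K,x)$ to draw $Z(x)$ from $P+\theta bK_i\psi$. Let $c_{K,j}(x)=0$ exactly when $j\in Z(x)$. Over the oracle,

$$\Pr[S\subseteq Z(x)]=p_S(1+\theta bK_iv_S).$$

By Hoeffding's inequality, with overwhelming probability $E[b(1-c_{K,j}(x))\mid i]$ is within $o(1)$ of $\theta p_{\{j\}}v_{\{j\}}K_i$ for all $K$, $i$ and $j$. So statistical queries recover $K$ up to sign, and testing $2k$ candidates learns the concept.

For a bag of $m\in M$ distinct instances, however, inclusion–exclusion and (5) give

$$\Pr[F=1]=\sum_S(-1)^{|S|}p_S^m\prod_{l=1}^m(1+\theta b_lK_{i_l}v_S)=\sum_S(-1)^{|S|}p_S^m .$$

This constant lies strictly between $0$ and $1$, and depends on neither $K$ nor the bag. Choose $K$ at random, run a polynomial-time learner, and test its hypothesis on $n$ fresh bags. If labels were computed from fresh random bits in place of the oracle, then, barring repeated instances, they would be independent coin flips carrying no information about $K$. The real experiment can be coupled with this one until the learner or its hypothesis queries the oracle at $K$, which has exponentially small probability. So the learner attains a small enough constant error with only exponentially small probability. Markov's inequality and the Borel–Cantelli lemma give the statement for almost every oracle.

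It remains to solve (5). For $k=2$ and $M=\{2\}$, take $P$ uniform and $(v_{\{1\}},v_{\{2\}},v_{\{1,2\}})=(3,\sqrt7-4,4\sqrt7-4)$.

For general $M$, form $h=k/5$ groups of five concepts, each with a designated leader. Activate group $i$ independently with probability $a_i=2^{-2^i}$, and let $Y$ be the set of active groups. Given $Y$, each concept of an active group enters $Z$ independently with probability $1-\eta$, and no other concept enters. The one exception is the leader of group 1, for which this probability is $1-\eta-\xi(Y)$.

The *basic sets* of a group are its five singletons, its ten pairs, and five of the triples that contain its leader. Let $v_S=1$ if $S$ is a basic set, or a basic set of group 1 together with the leaders of some $U\subseteq\{2,\ldots,h\}$. Let $v_S=0$ otherwise. Then (5) is just one equation, $e_m=0$, for each $m\in M$.

The $2^{h-1}\ge R$ numbers $\zeta_U=E[\xi(Y)\mid Y\supseteq U\cup\{1\}]$ are an invertible triangular transform of the values of $\xi$, so we use them as variables. Over the basic sets of one group,

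$$\sum_S(-z)^{|S|}=-5z(1-z)^2 .$$

Taking $z=(1-\eta)^m$ shows that $e_m=O(\eta^2)$ when $\zeta=0$. The basic sets containing a leader have signs summing to $-1+4-5=-2$. So at $\eta=0$ and $\zeta=0$,

$$\frac{\partial e_m}{\partial\zeta_U}=2m\Big(a_1\prod_{i\in U}a_i\Big)^m .$$

Up to scaling of rows, this is a generalized Vandermonde matrix with distinct positive nodes, so it has rank $R$. The implicit function theorem gives a solution with $\zeta=O(\eta^2)$. For small $\eta>0$, every $\eta+\xi(Y)$ then lies in $(0,1)$, so $P$ is a distribution of full support. ■

Theorem 5 does not cover classes that are SQ-learnable over every distribution. In particular, we do not know whether one sufficiently large bag size is enough to learn the AND of $k$ multiple-instance halfspaces for every fixed $k$.
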